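# Optimal Reverse Jensen Inequalities from Several Samples with Application to Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wunder, Groß, Fritschek and Schaefer reversed the Jensen inequality under a moment ratio constraint and used the result to estimate mutual information. We determine how far their inequality can be improved when $f(X)$ is replaced by an arbitrary statistic $U$ of $n$ independent copies of $X$. Let $X\ge0$ satisfy $\mathbb E[X^p]\le\beta^{p-1}\mathbb E[X]^p$ with $p,\beta>1$, and let $f\ge0$ be continuous and concave with $f(0)=0$. We construct $U$ with
$$f(\mathbb E[X])\ge\mathbb E[U]\ge\zeta_n f(a_n\mathbb E[X]),\qquad \zeta_n=\tanh^2\big(n\operatorname{artanh}\beta^{-1/2}\big),$$
for an explicit $a_n$. No larger factor works for all such $f$. Given $\zeta_n$, the scaling $a_n$ is also optimal if the left inequality must hold for every integrable $X\ge0$.

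For $\beta\ge4$, fixed $p$ and small $\varepsilon$, the factor $1-\varepsilon$ without rescaling takes order $\sqrt\beta/\varepsilon$ samples for the worst $f$. For $\log(1+x)$ it takes order $\frac p{p-1}\sqrt\beta\log(1/\varepsilon)$ samples, provided also that $\beta^{p-1}\ge2$. As an application, we find the exact rate at which the bias of a conservative estimate of the Donsker–Varadhan marginal term must grow with the range of the critic's normalization. The upper bounds concern expectations only.

## I. Introduction

For a concave function $f$ and an integrable random variable $X$, the Jensen inequality gives $\mathbb E[f(X)]\le f(\mathbb E[X])$. Variational estimation often needs the other direction, because an expectation can be sampled without bias while a function of an expectation usually cannot. In [1], it is shown for $X\ge0$, $f\ge0$ and $f(0)=0$ that
$$f(\mathbb E[X])\ \ge\ \mathbb E[f(X)]\ \ge\ \frac{1-b^{1/p}a^{-1/q}}{a}\,f(a\mathbb E[X]),\qquad a>b, \tag{1}$$
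where $b=\mathbb E[X^p]/\mathbb E[X]^p$ and $1/p+1/q=1$. Inequality (1) is then turned into an estimator of mutual information (MI). Such an estimator sees a whole batch, whereas (1) treats the samples one at a time. We ask for the best version of (1) in which the middle term is the expectation of any function of the batch.

Several earlier results are related to this question. In [2], the truncation argument of [1] is refined so that it becomes tight for concentrated variables such as batch means; see also [3]. For the worst $f$, however, the batch mean gives a factor of at most $n/\beta$, while the optimum found here is of order $\min\{1,n^2/\beta\}$. In [4], the jackknife reduces the bias of the logarithm of a mean to any polynomial order. In [5], the bias of self-normalized importance sampling is made geometrically small for weights at most $\beta$ times their mean, at a rate of order $1/\beta$ per sample. In [6], the rate $n^{-(p-1)}$ is proved for independent Metropolis–Hastings under a $p$-th moment, and the bias is removed with a random, unbounded number of samples.

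Our proofs borrow several ideas. The Chebyshev extremal problem in Lemma 2 is classical. It produces the same constant in approximate inclusion–exclusion [7], and a close relative governs support size estimation [8]. Lemma 1 is a moment bound of Scarf's type [9]. Geometric slicing, the search for a truncation level and a square-root dependence on the moment ratio are familiar from quantum mean estimation [10], [11].

The paper is organized as follows. Section II proves the optimal inequality and finds the number of samples needed to bring both constants close to one. Section III treats MI estimation, and Section IV evaluates the constants in an example. Section V concludes.

## II. Reverse Jensen Inequalities from $n$ Samples

Fix $p\in(1,\infty]$, its conjugate exponent $q$, and $\beta>1$. For an integrable $X\ge0$ write
$$m=\mathbb E[X],\quad S(t)=\Pr(X>t),\quad M(t)=\mathbb E[\min\{X,t\}]=\int_0^tS,\quad v(t)=\frac{M(t)}t .$$
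The function $M$ is nondecreasing and $v$ is nonincreasing.

Let $\mathcal P_p$ be the class of $X$ with $\mathbb E[X^p]\le\beta^{p-1}m^p$, so that $\beta^{p-1}$ bounds the moment ratio $b$. Let $\mathcal P_\infty$ be the class with $X\le\beta m$ almost surely. These classes are scale invariant and contain $X=0$. They shrink as $p$ grows, by Lyapunov's inequality for the size-biased law.

Let $\mathcal F$ be the set of continuous concave $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. With $h(x)=\min\{x,1\}$, each $f\in\mathcal F$ has the standard representation
$$f(x)=f_\infty x+\int_{(0,\infty)}h(x/s)\,\mu(ds),\qquad f_\infty\ge0,\ \mu\ge0. \tag{2}$$

An *$n$-statistic* is a real measurable function $U$ of independent copies $X_1,\dots,X_n$ of $X$. It may depend on $f,p,\beta$, but not on the law of $X$. We use two elementary facts.

- For laws on a fixed finite set, $\mathbb E[U]$ is a polynomial of degree at most $n$ in the probabilities.
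- A polynomial of degree at most $n$ in expectations $\mathbb E[\varphi_j(X)]$ equals $\mathbb E[U]$ for some $n$-statistic. One uses a different sample for each factor of a monomial, starting with $X_1$.

The letters $c,C$ denote positive absolute constants, and logarithms are natural.

### A. Concave Functions

Set
$$\gamma=\operatorname{artanh}\beta^{-1/2},\quad \zeta_n=\tanh^2(n\gamma),\quad \lambda=n\sqrt\beta\tanh(n\gamma),\quad a_n=\frac\beta{q\lambda}.$$

**Theorem 1.** *Let $n\ge1$.*

*(a) For every $f\in\mathcal F$ there is an $n$-statistic with*
$$f(m)\ \ge\ \mathbb E[U]\ \ge\ \zeta_n f(a_nm). \tag{3}$$
*The left inequality holds for all integrable $X\ge0$, and the right one for all $X\in\mathcal P_p$.*

*(b) Let $f$ be $h$, $x/(1+x)$ or $\log(1+x)$. If an $n$-statistic satisfies $f(m)\ge\mathbb E[U]\ge\zeta f(am)$ on $\mathcal P_p$ for some $a>0$, then $\zeta\le\zeta_n$.*

*(c) For $f=h$, statement (a) fails if $a_n$ is replaced by any larger number.*

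**Remark 1.** For $n=1$ the construction gives $U=f(X)$ and
$$\mathbb E[f(X)]\ge\frac1\beta f\Big(\frac\beta q\,\mathbb E[X]\Big).$$
For $p=\infty$ this is Lemma 2 of [1]. For $p=2$ the factor is $1/b$. The largest factor in (1) is then $4/(27b)$, attained at the larger scaling $a=9b/4$.

**Remark 2.** Since $\tanh(n\gamma)\le n/\sqrt\beta$, we have $a_n\ge\beta/(qn^2)$. For $qn^2\le\beta$, therefore, $\zeta_n$ is also the exact factor for $\mathcal F$ without rescaling.

The proof needs two lemmas.

**Lemma 1.** *For $X\in\mathcal P_p$ and $t>0$, we have $\beta v(t)\ge h\big(\beta m/(qt)\big)$.*

*Proof.* Assume $m>0$ and put $Y=X/(\beta m)$. For $p<\infty$ we have $\mathbb E[Y^p]\le\mathbb E[Y]=1/\beta$. Young's inequality gives $h(qY)\ge qY-(q-1)Y^p$. Hence $v(\beta m/q)=\mathbb E[h(qY)]\ge1/\beta$. For $p=\infty$ the same holds because $Y\le1$. Monotonicity of $v$ covers $t\le\beta m/q$, and monotonicity of $M$ covers larger $t$. ∎

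Let $\mathsf T_n$ be the Chebyshev polynomial, and define
$$F(u)=\frac{\cosh(2n\gamma)-\mathsf T_n\big(\frac{\beta+1-2\beta u}{\beta-1}\big)}{\cosh(2n\gamma)+1}=\sum_{k=1}^nF_ku^k .$$
Since $\cosh2\gamma=\frac{\beta+1}{\beta-1}$ and $\sinh2\gamma=\frac{2\sqrt\beta}{\beta-1}$, we have $F(0)=0$ and $F'(0)=\lambda$. The extrema of $\mathsf T_n$ give points $1/\beta=u_0<u_1<\dots<u_n=1$ with $F(u_i)=\zeta_n$ for even $i$ and $F(u_i)=1$ for odd $i$.

**Lemma 2.** *(i) On $[0,1]$ we have $\zeta_nh(\beta u)\le F(u)\le h(\lambda u)$.*

*(ii) If $G$ is a polynomial of degree at most $n$ and $A\le G\le B$ on $[1/\beta,1]$, then*
$$A\le\zeta_nB+(1-\zeta_n)G(0). \tag{4}$$
*If $A=\zeta_n$, $B=1$ and $G(0)=0$, then $G=F$.*

*Proof.* (i) On $[1/\beta,1]$ we have $\zeta_n\le F\le1$, and on $[0,1/\beta]$ the function $F$ is concave and increasing. Moreover, $F'\le\lambda$ on $[0,1]$, because $|\mathsf T_n'|\le\mathsf T_n'(1)$ on $[-1,1]$ and $\mathsf T_n'$ is nondecreasing on $[1,\infty)$.

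(ii) The Lagrange basis polynomial for the node $u_i$ has sign $(-1)^i$ at $0$. Let $\Lambda_+$ and $-\Lambda_-$ be the sums of these values over even and odd $i$, respectively. Interpolating $1$ and $F$ gives $\Lambda_+-\Lambda_-=1$ and $\zeta_n\Lambda_+=\Lambda_-$. Thus
$$G(0)\ge A\Lambda_+-B\Lambda_-=\frac{A-\zeta_nB}{1-\zeta_n}.$$
Equality forces $G$ to alternate between $A$ and $B$ at the nodes. ∎

*Proof of Theorem 1.* (a) With (2), take
$$U=f_\infty X_1+\sum_{k=1}^nF_k\int\prod_{i=1}^kh\Big(\frac{X_i}{\lambda s}\Big)\mu(ds).$$
As $\lambda\ge1$, $|U|$ is at most a constant times $f(X_1)$. Hence
$$\mathbb E[U]=f_\infty m+\int F\big(v(\lambda s)\big)\,\mu(ds).$$
Lemmas 1 and 2(i) give
$$\zeta_nh(a_nm/s)\le F\big(v(\lambda s)\big)\le h(m/s).$$
Also $\zeta_n=F(1/\beta)\le\lambda/\beta$, so $\zeta_na_n\le1$, which handles the linear term. Integration over $s$ yields (3).

(b) Let $X=x$ with probability $u$, and $X=0$ otherwise. This law is in $\mathcal P_\infty$ for $u=0$ and for $u\in[1/\beta,1]$. Applying (4) to $G(u)=\mathbb E[U]$ gives $\zeta f(ax/\beta)\le\zeta_nf(x)$. Now let $x\to\infty$.

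(c) Suppose that (a) holds for $h$ with scaling $a$. Fix $x>\beta/a$ and $0<y<x$. Let $H(u,w)=\mathbb E[U]$ when $X$ takes the values $x,y,0$ with probabilities $u,w,1-u-w$. Lemma 2(ii) shows that $H(u,0)=F(u)$.

The polynomial $G(u)=\partial_wH(u,0)$ has degree at most $n-1$. From $H(0,w)\le wy$ we get $G(0)\le y$. For $1\le i\le n-1$ and small $w\ge0$, the law with parameters $(u_i,w)$ is in $\mathcal P_\infty$ and has $am\ge1$. So $\zeta_n\le H(u_i,w)\le1$, and therefore $(-1)^iG(u_i)\ge0$.

Interpolate $G$ at $0,u_1,\dots,u_{n-1}$. The basis polynomial for the node $0$ is $F'/\lambda$. The one for $u_i$ has sign $(-1)^{i-1}$ at $u_0$. It follows that
$$G(u_0)\le yF'(u_0)/\lambda,\qquad\text{where }F'(u_0)>0. \tag{5}$$

Next put $\rho=y/x$ and move along $u=u_0-\theta w$. For $p<\infty$, membership in $\mathcal P_p$ means
$$u+w\rho^p\le\beta^{p-1}(u+w\rho)^p .$$
This is an equality at $w=0$. By differentiation, it holds for small $w>0$ whenever $0<\theta<q\rho-(q-1)\rho^p$. For $p=\infty$, the condition $0<\theta<\rho$ suffices.

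Since $am>1$ for small $w$, we have $H(u_0-\theta w,w)\ge\zeta_n=H(u_0,0)$. Thus $\theta F'(u_0)\le G(u_0)$, and (5) gives $\theta\le y/\lambda$. Let $\theta$ tend to its upper limit, divide by $y$, and let $y\to0$. We obtain $q/x\le1/\lambda$. Finally, $x\downarrow\beta/a$ gives $a\le a_n$. ∎

**Example 1.** The natural choice $U=h(\frac1n\sum_iX_i)$ vanishes when all samples are zero. The law in part (b) with $u=1/\beta$ therefore limits its factor to $1-(1-1/\beta)^n\le n/\beta$. A constant factor requires order $\beta$ samples with this choice, against order $\sqrt\beta$ in Theorem 1.

### B. Concave Functions without Rescaling

As $n$ grows, $\zeta_n\to1$ but $a_n\to0$. Let $N_f(\varepsilon)$ be the least $n$ for which some $n$-statistic satisfies
$$f(m)\ge\mathbb E[U]\ge(1-\varepsilon)f(m)\qquad\text{for all }X\in\mathcal P_p .$$
For upper bounds it suffices to achieve $|\mathbb E[U]-f(m)|\le\varepsilon f(m)/2$ and then divide $U$ by $1+\varepsilon/2$.

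**Theorem 2.** *For $\beta\ge4$ and $0<\varepsilon\le1/2$,*
$$c\,\frac{\sqrt\beta}\varepsilon\ \le\ N_h(\varepsilon)\ \le\ \sup_{f\in\mathcal F}N_f(\varepsilon)\ \le\ Cq^3\frac{\sqrt\beta}\varepsilon .$$

**Remark 3.** Capturing all but an $\varepsilon$-fraction of the mean can require a truncation level of order $\beta m\,\varepsilon^{-(q-1)}$. Polynomial approximation on this whole range would cost an extra power of $\varepsilon$. We instead cut $X$ into slices and use high slices only in few factors.

The next two lemmas also serve in Section II-C. For $\tau>0$, define the slices
$$d_0=M(eq\tau),\qquad d_i=M(e^{i+1}q\tau)-M(e^iq\tau)\quad(i\ge1).$$
They always satisfy
$$\sum_id_i=m,\qquad0\le d_i\le e^{i+1}qM(\tau). \tag{6}$$

**Lemma 3.** *If $X\in\mathcal P_p$ and $\beta v(\tau)<1$, then*
$$m\le qM(\tau),\qquad\sum_id_i\big(e^{i/q}-1\big)\le2M(\tau).$$

*Proof.* Lemma 1 gives $\beta m/(q\tau)\le\beta v(\tau)<1$. This proves the first claim and shows that $\sigma:=q\tau>\beta m$. Since $1+1/q\le p$,
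$$\int_0^\infty t^{1/q}S(t)\,dt\le\mathbb E[X^{1+1/q}]\le(\beta m)^{1/q}m\le\sigma^{1/q}m .$$
So $\varphi(t)=(t/\sigma)^{1/q}-1$ satisfies $\int_0^\infty\varphi S\le0$. As $\int_0^\sigma|\varphi|=\sigma/(q+1)\le\tau$, we get
$$\int_\sigma^\infty\varphi S\le\int_0^\sigma|\varphi|S\le M(\tau)+\tau S(\tau)\le2M(\tau).$$
For $i\ge1$, we have $\varphi\ge e^{i/q}-1$ on the $i$-th slice. ∎

**Lemma 4.** *There is an absolute $c_0\in(0,1/32)$ with the following property. For each integer $k\ge1$, there is a random variable $V\in[0,1]$ whose distribution function $\Omega$ is a polynomial on $[0,1]$ of degree at most $Ck\sqrt\beta$, with $\Omega(0)=0$, such that*
$$\mathbb E\Big[\big(150(1+\beta V)\big)^k\,\mathbb I\{\beta V\notin[c_0,\tfrac1{32}]\}\Big]\le e^{-k}, \tag{7}$$
$$\Pr(\beta V\le c_0x)\le xe^{-k}\qquad(0\le x\le1). \tag{8}$$

*Proof.* Let $A=10^8$, $\ell=\lceil A\sqrt\beta\rceil$ and $c_0=1/(4A^3)$. For $u=\sin^2\theta$ with $\theta\in[0,\pi/2]$, the function
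$$\psi(u)=\frac{\sin^4(\ell\theta)}{\ell^2u}$$
is a polynomial of degree $2\ell-1$. With $w=\ell^2u$, we have $\psi\le\min\{w,1/w\}$. For $w\in[1/2,1]$ we have $\ell\theta\le\pi/2$, and so $\psi\ge(2/\pi)^4w\ge1/13$.

Give $V$ a density proportional to $\psi^{4k}$. Then $W=\ell^2V$ has density at most $2\cdot13^{4k}\min\{w,1/w\}^{4k}$, and $W/(4A^2)\le\beta V\le W/A^2$. The event in (7) implies $W\notin[1/A,A]$. Integration over these two tails bounds the left side of (7) by $4(300\cdot13^4/A)^k\le e^{-k}$. The event in (8) implies $W\le x/A$, which has probability at most $2(13x/A)^{4k}\le xe^{-k}$. ∎

We call $V$ *good* if $\beta V\in[c_0,1/32]$.

*Proof of Theorem 2. Upper bound.* We first treat $h$. Put
$$\delta=\frac\varepsilon6,\quad\tau=\frac\beta{c_0},\quad R=\frac q{c_0},\quad\kappa=\Big\lceil\frac{6R^2}\delta\Big\rceil,\quad k=\lceil4q\kappa\rceil .$$
Write $M=M(\tau)$ and $v=v(\tau)$. Then $\beta v=c_0M$ and $qM=R\beta v$.

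By Jackson's theorem, the 1-Lipschitz function $\min\{1,1/x\}$ is within $\delta/R$ of a polynomial of degree $\kappa$ on $[0,R]$. Multiplying by $x$ gives a polynomial $\Pi$ with
$$|\Pi-h|\le\delta h\ \text{ on }[0,R],\qquad|\Pi(z)|\le2|z|\big(4+4|z|/R\big)^\kappa\ \text{ on }\mathbb C.$$
The second estimate is Bernstein's growth bound: a polynomial of degree $\kappa$ bounded by $1$ on $[-1,1]$ has modulus at most $(2|z|+1)^\kappa$ at $z$.

Let $D(z)=\sum_id_iz^i$, and let $G$ be the sum of the coefficients of $z^0,\dots,z^k$ in $\Pi(D(z))$. Then $G$ is a polynomial of degree at most $\kappa+1$ in $d_0,\dots,d_k$, without constant term.

On $|z|=e^{-2}$, (6) gives $|D|\le5qM$. Since $qM\le Rh(m)(1+\beta v)$, Cauchy's estimates yield
$$|G|\le2e^{2k}\cdot10qM\big(20(1+\beta v)\big)^\kappa\le Rh(m)\big(150(1+\beta v)\big)^k. \tag{9}$$
If $\beta v<1$, Lemma 3 gives $m\le R$, and also $|D|\le3m$ on $|z|\le e^{1/q}$. Cauchy's estimates then give
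$$|G-\Pi(m)|\le6m\,16^\kappa\sum_{i>k}e^{-i/q}\le6qR\,16^\kappa e^{-k/q}h(m)\le\delta h(m). \tag{10}$$

Define $\Phi=(1-\Omega(v))G+\Omega(v)$. This is the average over $V$ of the value $G$ if $V\ge v$, and of the value $1$ if $V<v$. Its deviation from $h(m)$ has three parts.

- Good $V\ge v$ contribute at most $2\delta h(m)$, by (10).
- Other $V\ge v$ contribute at most $2Re^{-k}h(m)$, by (7) and (9).
- The event $V<v$ contributes nothing if $m\ge1$. If $m<1$, it implies $\beta V<c_0m$ and contributes at most $me^{-k}$, by (8).

The total is at most $3\delta h(m)=\varepsilon h(m)/2$.

The polynomial $\Phi$ in the truncated means has degree at most $Cq^3\sqrt\beta/\varepsilon$ and no constant term. Its statistic is therefore bounded by a constant times $h(X_1)$. For general $f$, apply it to $X/s$, integrate against $\mu(ds)$, and add $f_\infty X_1$.

*Lower bound.* Let $n=N_h(\varepsilon)$. Take $X=\beta/2$ with probability $u$, and $X=0$ otherwise, where
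$$u=\frac1\beta+\Big(1-\frac1\beta\Big)\frac{1-\cos\theta}2 .$$
Then $1-\mathbb E[U]$ is a cosine polynomial of degree at most $n$. It is within $\varepsilon$ of
$$\chi(\theta)=\frac{\beta-1}4[\cos\theta-\cos\theta_0]^+,\qquad\cos\theta_0=1-\frac2{\beta-1}.$$
The distribution $\chi''$ consists of atoms of mass $\frac12\sqrt{\beta-2}$ at $\pm\theta_0$ and a density of modulus at most $\beta/4$. Also $\sin^2\theta_0\ge2/\beta$.

Put $N=\max\{n,\lceil20\sqrt\beta\rceil\}$ and consider the modulated Fejér kernel
$$K(\theta)=\cos(2N\theta)\,\frac{\sin^2(N\theta/2)}{N\sin^2(\theta/2)} .$$
Its frequencies have modulus strictly between $N$ and $3N$, and $\int_{-\pi}^\pi|K|\le2\pi$. Bernstein's derivative inequality gives $\int|K''|\le18\pi N^2$. By orthogonality and two integrations by parts,
$$18\pi N^2\varepsilon\ge\int_{-\pi}^\pi\chi(\theta)K''(\theta-\theta_0)\,d\theta\ge\frac{\sqrt{\beta-2}}2\Big(N-\frac\beta{2N}\Big)-\frac{\pi\beta}2\ge\frac{N\sqrt\beta}4 .$$
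Hence $N\ge\sqrt\beta/(72\pi\varepsilon)$. For $\varepsilon$ below an absolute constant, this forces $N=n$ and proves the claim. For the remaining $\varepsilon\le1/2$, Theorem 1(b) gives $1/2\le\zeta_n\le n^2/\beta$, which suffices. ∎

### C. Special Functions

The examples in [1] are $\log(1+x)$ and $g(x):=x/(1+x)$. For these, $1/\varepsilon$ improves to $\log(1/\varepsilon)$.

#### 1) The log-function with bounded spread

**Theorem 3.** *For every $n\ge1$ there is an $n$-statistic with*
$$\log(1+m)\ge\mathbb E[U]\ge\zeta_n\log(1+m)\qquad\text{for all }X\in\mathcal P_\infty .$$
*The factor $\zeta_n$ is the best possible.*

*Proof.* Take
$$U=\int_0^{X_1}\sum_{k=1}^nF_k\prod_{i=2}^k\frac{1+\min\{X_i,t\}}{1+t}\;\frac{dt}{1+t}.$$
Then
$$\mathbb E[U]=\int_0^\infty F\Big(\frac{1+M(t)}{1+t}\Big)\frac{S(t)}{1+M(t)}\,dt .$$
Without the factor $F$, the integral equals $\log(1+m)$. Wherever $S(t)>0$ we have $t<\beta m$, and Lemma 1 gives $v(t)\ge1/\beta$. The argument of $F$ then lies in $[1/\beta,1]$, where $\zeta_n\le F\le1$. Optimality is Theorem 1(b). ∎

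The argument of $F$ is the acceptance probability of independent Metropolis–Hastings with weights $1+X$, at a state of weight $1+t$. The statistic was suggested by Liu's spectral analysis of that chain [12].

#### 2) Both functions under a moment ratio

**Theorem 4.** *Let $f$ be $\log(1+x)$ or $g$, and let $\beta\ge4$. For $0<\varepsilon\le1/2$,*
$$N_f(\varepsilon)\le Cq\sqrt\beta\,\log(1/\varepsilon).$$
*If also $\beta^{p-1}\ge2$, which is automatic for $p\ge2$, and $\varepsilon$ is below an absolute constant, then*
$$N_f(\varepsilon)\ge cq\sqrt\beta\,\log(1/\varepsilon).$$

*Proof. Upper bound.* We solve $(1+m)y=1$ by an iteration in which the $i$-th slice acts with delay $i$. For $\tau\ge32\beta$, put $v=v(\tau)$ and $\eta=\beta/(q\tau)$. Set $y_l=0$ for $l<0$, set $y_0=1$, and let
$$y_{l+1}=y_l+\eta\Big(1-y_l-\sum_{i=0}^ld_iy_{l-i}\Big).$$
Then $w_l=1-y_l$, for $l\ge0$, is a polynomial of degree at most $l$ in the slices, without constant term.

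*Step 1: a bound at every level $\tau$.* We have $w_0=0$ and
$$w_{l+1}=(1-\eta)w_l+\eta\sum_{i\le l}d_i(1-w_{l-i}).$$
By (6), $\eta d_i\le e^{i+1}\beta v$. Put $B=150(1+\beta v)$. We claim that $|w_l|\le h(\beta v)B^l$. Indeed, the induction step gives
$$|w_{l+1}|\le\big(h(\beta v)+4e\beta v\big)B^l\le h(\beta v)B^{l+1}.$$
Since $\beta v\le m/32$ and $h\le2g$, it follows that
$$|w_k-g(m)|\le3g(m)\big(150(1+\beta v)\big)^k. \tag{11}$$

*Step 2: convergence at a suitable level.* Put $\alpha=\eta(1+m)$ and $\rho=1+c_0/(4q)$. Suppose that
$$\beta v\le\frac1{32},\qquad\alpha\ge\frac{c_0}{2q}. \tag{12}$$
By Lemma 3, $\alpha\le\eta+\beta v\le1/16$. Thus $0<\rho(1-\alpha)\le1-\alpha/2$.

Let $r_l=y_l-1/(1+m)$ and $\Delta_l=y_l-y_{l-1}$. Then $r_0=g(m)$ and $\Delta_0=1$. Using $\sum_id_i=m$, the iteration becomes
$$\Delta_{l+1}=-\alpha r_l+\xi_l,\qquad r_{l+1}=(1-\alpha)r_l+\xi_l\qquad(l\ge0),$$
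where $\xi_l=\sum_{j\ge0}\pi_j\Delta_{l-j}$ and $\pi_j=\eta\sum_{i>j}d_i$. As $\rho\le e^{1/q}$, Lemma 3 gives
$$\sum_j\pi_j\rho^j\le\eta\sum_id_i\frac{e^{i/q}-1}{e^{1/q}-1}\le2\eta qM(\tau)=2\beta v .$$

Write $\|x\|=\sum_{l=0}^k\rho^l|x_l|$, so that $\|\xi\|\le2\beta v\|\Delta\|$. Put $\Theta=r_0+\rho\|\xi\|$. Solving the recursion for $r_l$ gives $\rho^k|r_k|\le\Theta$ and $\|r\|\le2\Theta/\alpha$. Since $\rho\le2$,
$$\|\Delta\|\le1+\rho\alpha\|r\|+\rho\|\xi\|\le1+5\Theta,$$
and hence $\Theta\le g(m)+4\beta v(1+5\Theta)$. Here $20\beta v\le5/8$, and $\beta v\le h(m)/32\le g(m)/16$. It follows that $\Theta\le4g(m)$, and so
$$|w_k-g(m)|=|r_k|\le4\rho^{-k}g(m). \tag{13}$$

*Step 3: choice of the level.* Let $\tau_j=32\beta\,2^j$ and $v_j=v(\tau_j)$. Let $w_k^{(j)}$ be the iterate at level $\tau_j$. With $V$ from Lemma 4, let $J$ be the least $j\ge0$ with $v_j\le V$. It is almost surely finite because $v_j\to0$. Setting $v_{-1}=1$, define
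$$\Phi=\mathbb E_V\big[w_k^{(J)}\big]=\sum_{j\ge0}\big(\Omega(v_{j-1})-\Omega(v_j)\big)w_k^{(j)} .$$
If $V$ is good, (12) holds at level $\tau_J$. The first condition follows from $v_J\le V$. For the second, $J=0$ gives $\alpha\ge1/(32q)$, while $J\ge1$ gives
$$\alpha\ge\frac{\beta v_J}q\ge\frac{\beta v_{J-1}}{2q}\ge\frac{c_0}{2q}.$$
Combining (7), (11) and (13), we obtain
$$|\Phi-g(m)|\le\big(4\rho^{-k}+3e^{-k}\big)g(m).$$
So $k=\lceil Cq\log(1/\varepsilon)\rceil$ suffices, and every term of $\Phi$ has degree at most $Ck\sqrt\beta$.

It remains to check integrability. The $j$-th term is a polynomial without constant term in $v_{j-1}$ (for $j\ge1$), $v_j$ and $\eta d_0,\dots,\eta d_{k-1}$. Its coefficients are bounded uniformly in $j$. Each variable is the mean of a function bounded by a multiple of $h(2^{-j}X)$, again uniformly in $j$. The statistics of these terms thus have an absolutely convergent sum, bounded by a multiple of $X_1$. This proves the claim for $g$.

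For the logarithm, apply the statistic to $X/s$ and integrate, using
$$\log(1+m)=\int_1^\infty g(m/s)\,\frac{ds}s .$$

*Lower bound.* Let $n=N_f(\varepsilon)$, and note that $\gamma\le1.1/\sqrt\beta$. Theorem 1(b) gives $\varepsilon\ge1-\zeta_n\ge e^{-2n\gamma}$. This settles $q\le2$.

Now let $q>2$, so that $p<2$. Put $s=36\varepsilon$ and $\Lambda=(8s)^{-(q-1)}$. For $\varepsilon\le288^{-2}$ we have $\Lambda\ge\varepsilon^{-q/4}$. Let $X=1+\beta\Lambda$ with probability $u$, and $X=1$ otherwise. This law is in $\mathcal P_\infty$ for $u=0$ and for $u\ge1/\beta$. It is also in $\mathcal P_p$ for $u_*=s/(\beta\Lambda)$, since there $m=1+s$ and
$$\mathbb E[X^p]\le1+sp(2\beta\Lambda)^{p-1}\le1+\tfrac12\beta^{p-1}\le\beta^{p-1}.$$

Write $\mathbb E[U]=U(1,\dots,1)+uG(u)$, where $\deg G\le n-1$. On $[1/\beta,1]$, concavity gives
$$|G(u)|\le\frac{f(1+\beta\Lambda u)}u\le\beta f(1+\Lambda)\le\beta\log(2+\Lambda).$$
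On the other hand, $f'\ge1/9$ and $f\le2$ on $[1,2]$. Hence
$$u_*G(u_*)\ge(1-\varepsilon)f(1+s)-f(1)\ge\frac s9-2\varepsilon=\frac s{18}.$$
A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $\mathsf T_n(y)$ at $y\ge1$. Since $0<u_*<1/\beta$, this yields
$$e^{2n\gamma}\ge\frac\Lambda{18\log(2+\Lambda)}\ge\sqrt\Lambda\ge\varepsilon^{-q/8}$$
for $\varepsilon$ below an absolute constant. ∎

## III. Estimation of Mutual Information

Let $\mathbb P$ be a joint law, $\mathbb Q$ the product of its marginals, and $I=D_{\rm KL}(\mathbb P\|\mathbb Q)$. For a critic $T$, the Donsker–Varadhan bound is
$$I\ge I_{\rm DV}(T)=\mathbb E_{\mathbb P}[T]-\log\mathbb E_{\mathbb Q}[e^T].$$
MINE [13] inserts a batch mean into the logarithm and so loses the lower bound. The NWJ estimator [14] keeps it, but is tight only for one normalization of the critic. The variance of both is studied in [15], and limits on high-confidence bounds are given in [16]. The reverse Jensen estimator (RJE) of [1] is designed to keep the lower bound in expectation. We determine what this costs when the normalization is unknown.

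### A. Stable Estimation of the Marginal Term

Let $X=e^T$ under $\mathbb Q$, for a fixed $\mathbb P$-integrable critic. Consider an estimator $\hat I$ that subtracts an $n$-statistic $Z$ from an empirical mean of $T$ under $\mathbb P$. Then
$$\mathbb E[\hat I]=I_{\rm DV}(T)-\big(\mathbb E[Z]-\log m\big).$$
Following [1], we call $Z$ *stable* if the gap $\mathbb E[Z]-\log m$ is nonnegative.

Consider all $X>0$ in $\mathcal P_p$ with $0\le\log m\le L$. Let $\Gamma_n(L)$ be the infimum of the worst-case gap over all $Z$ that are stable on this class.

**Theorem 5.** *For all $n\ge1$ and $L>0$,*
$$\frac L{\cosh^2(n\gamma)}-\log\beta\ \le\ \Gamma_n(L)\ \le\ \frac L{\cosh^2(n\gamma)}+\log2-\zeta_n\log a_n .$$
*If $\beta\ge4$ and $0<\delta\le1$, then $\Gamma_n(L)\le\delta$ whenever $n\ge Cq\sqrt\beta\log\frac{L+2}\delta$.*

**Remark 4.** Theorem 1 of [1] states that the difference between its bounds is uniformly bounded in $m$. That difference equals $\zeta^{-1}\log(1+m)-\log(1+am)$ with $\zeta<1$, and so it diverges. Theorem 5 shows that no stable statistic of a fixed batch has a uniformly bounded gap.

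**Remark 5.** With fixed $a$ and $\zeta$, the batch form of the RJE uses
$$Z=\frac1{n\zeta}\sum_i\log(1+X_i)-\log\Big(a+\frac n{\sum_iX_i}\Big).$$
Its stability for large $m$ is announced in [1] with the proof deferred. It does not hold on the whole moment class. Take $X=x$ with probability $1/\beta$, and $X=y$ otherwise. As $y\downarrow0$ we get $\mathbb E[Z]\to-\infty$, although $m\ge x/\beta$ can be arbitrarily large.

*Proof of Theorem 5.* Note that $1-\zeta_n=\cosh^{-2}(n\gamma)$. Suppose the gap of $Z$ always lies in $[0,\Gamma]$. Let $X=e^L$ with probability $u$, and $X=1$ otherwise. The polynomial $G(u)=\mathbb E[Z]$ satisfies $G(0)\le\Gamma$, and $L-\log\beta\le G\le L+\Gamma$ on $[1/\beta,1]$. By (4), $L-\log\beta\le\zeta_nL+\Gamma$. This is the lower bound.

For the upper bound, take $U$ from Theorem 1 for $\log(1+x)$ and set
$$Z=U+(1-\zeta_n)L-\zeta_n\log a_n .$$
Then $\mathbb E[Z]\ge\zeta_n\log m+(1-\zeta_n)L\ge\log m$. The gap is as claimed because $\mathbb E[U]\le\log m+\log2$.

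For the last statement, put $s=\delta/2$, $L'=\log(1+e^L/s)$ and $\varepsilon=\delta/(2L')$. Take $U$ from Theorem 4 for the logarithm, applied to $X/s$, and set $Z=U+\log s+\varepsilon L'$. Then
$$\log(s+m)\le\mathbb E[Z]\le\log(s+m)+\delta/2\le\log m+\delta .$$
Finally, $1\le L'\le(L+2)/\delta$ gives the stated batch size. ∎

**Example 2.** In the Gaussian experiment of [1], there are $d$ independent pairs with correlation $\nu$. For $0<r\le1$,
$$\mathbb E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^{1+r}\Big]=e^{rI}(1-r^2\nu^2)^{-d/2}\le e^{r(1+r)I}.$$
Choosing $r=1/(1+I)$ puts the optimal critics in $\mathcal P_{1+r}$ with $\beta=4e^I$ and $q=I+2$. Hence
$$n=O\Big((I+2)\,e^{I/2}\log\frac{L+2}\delta\Big)$$
independent samples from $\mathbb Q$ give $I-\delta\le\mathbb E[\hat I]\le I$. This holds simultaneously for all critics $\log\frac{d\mathbb P}{d\mathbb Q}+t$ with $t\in[0,L]$.

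### B. Bounds on Variance

The square-root saving cannot extend to the variance. Let $\beta\ge4$ and $L\ge1$, and suppose the gap of $Z$ always lies in $[0,1/4]$. Let $X=\beta$ with probability $u$, and $X=1/100$ otherwise. The values of $\mathbb E[Z]$ at $u=1/\beta$ and $u=2/\beta$ differ by at least $0.4$. By the Hammersley–Chapman–Robbins inequality, the variance at $u=1/\beta$ satisfies
$$\mathbb V[Z]\ge\frac{0.16}{\big(1+\frac1{\beta-1}\big)^n-1}.$$
For $n\le\beta$, the right side is of order $\beta/n$. Thus, for fixed $p$ and $L$, order $\sqrt\beta$ samples suffice for a small gap. A small gap together with bounded variance requires at least order $\beta$.

## IV. Numerical Illustration

The table evaluates the closed forms for $p=2$ and $b=\beta=10^4$. The largest factor in (1) is here about $1.5\cdot10^{-5}$.

| $n$ | Upper limit for the batch mean (Example 1) | Optimal factor $\zeta_n$ | Scaling $a_n$ |
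|---|---|---|---|
| 1 | 0.0001 | 0.0001 | 5000 |
| 64 | 0.0064 | 0.319 | 1.38 |
| 256 | 0.0253 | 0.976 | 0.198 |

## V. Discussion and Conclusions

We found the best factor in the $n$-sample reverse Jensen inequality for every $n$, $p$ and $\beta$, and the best scaling compatible with that factor. The factor depends on the moment constraint only through $\beta$, while the exponent $p$ enters through the scaling. Without rescaling, the cost of accuracy is linear in $1/\varepsilon$ for the worst concave function and logarithmic for the two examples of [1].

We have not determined the best scaling for factors below $\zeta_n$, or the correct dependence on $q$ in Theorem 2. The absolute constants in Theorems 2 and 4 are not optimized. Our statistics have coefficients of both signs and may have very large variance, so we make no claim about their performance in training.

## References

[1] G. Wunder, B. Groß, R. Fritschek, R. F. Schaefer, "A reverse Jensen inequality result with application to mutual information estimation," IEEE ITW, 2021, arXiv:2111.06676.

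[2] N. Merhav, "Reversing Jensen's inequality for information-theoretic analyses," IEEE ISIT, 2022.

[3] N. Merhav, N. Weinberger, "A toolbox for refined information-theoretic analyses with applications," arXiv:2406.00744.

[4] S. Nowozin, "Debiasing evidence approximations: On importance-weighted autoencoders and jackknife variational inference," ICLR, 2018.

[5] G. Cardoso, S. Samsonov, A. Thin, E. Moulines, J. Olsson, "BR-SNIS: Bias reduced self-normalized importance sampling," arXiv:2207.06364.

[6] G. Deligiannidis, P. E. Jacob, E. M. Khribch, G. Wang, "On importance sampling and independent Metropolis–Hastings with an unbounded weight function," arXiv:2411.09514.

[7] N. Linial, N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[8] Y. Wu, P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

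[9] H. Scarf, "A min-max solution of an inventory problem," in *Studies in the Mathematical Theory of Inventory and Production*, 1958.

[10] Y. Hamoudi, F. Magniez, "Quantum Chebyshev's inequality and applications," ICALP, 2019.

[11] A. Cornelissen, Y. Hamoudi, "A sublinear-time quantum algorithm for approximating partition functions," arXiv:2207.08643.

[12] J. S. Liu, "Metropolized independent sampling with comparisons to rejection sampling and importance sampling," *Stat. Comput.*, vol. 6, 1996.

[13] M. I. Belghazi et al., "Mutual information neural estimation," ICML, 2018.

[14] X. Nguyen, M. J. Wainwright, M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[15] J. Song, S. Ermon, "Understanding the limitations of variational mutual information estimators," ICLR, 2020.

[16] D. McAllester, K. Stratos, "Formal limitations on the measurement of mutual information," AISTATS, 2020.
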